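\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\supp}{\operatorname{supp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{Optimal dictionaries for worst-case superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivanitskiy, Jasper, King and Mixon computed, for every real equiangular tight frame $W$, the largest sparsity at which $\ReLU(W^\top Wx+b)$ recovers the support of every sparse binary vector $x$. We study the maximum $K(d,n)$ of this sparsity over all $d\times n$ matrices and determine it exactly in several infinite families. Equiangular tight frames need not attain it. The Paley frame over $\F_q$ is optimal if and only if $q$ is not a square, and the Naimark complement of a real Steiner frame is never optimal. Whenever one of these frames fails, the best dictionary recovers exactly one more active feature. We also treat $n=d+r$ with $r$ fixed. We find $K(d,d+r)$ exactly for $r\leq3$, and we prove a linear upper bound whose slope is sharp if and only if $\R^{r-1}$ contains $\binom r2$ equiangular lines. Orthogonal sums of simplices are asymptotically optimal only for $r\leq3$. For $r=4$, the optimum is $\frac{1+\sqrt5}{12}d+O(1)$ and comes from the icosahedron.
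\end{abstract}

\section{Introduction}

Where should a layer of $d$ neurons place $n>d$ features?
Two answers come up repeatedly.
One is to make the feature vectors as close to orthogonal as possible, which leads to equiangular tight frames.
The other, seen in the experiments of~\cite{Elhage}, is to split activation space into orthogonal pieces and put a small polytope, often a simplex, in each.
Ivanitskiy, Jasper, King and Mixon~\cite{IJKM} recently introduced a model in which such answers can be scored exactly, and they computed the score of every real equiangular tight frame.
This paper compares both answers with the best possible score.
Neither is always right.

\subsection{Twelve features in eight neurons}

A \emph{dictionary} is a matrix $W\in\R^{d\times n}$ with columns $w_1,\ldots,w_n$.
Following~\cite{IJKM}, write $k(W)$ for the largest $k\leq n$ such that some bias $b\in\R^n$ satisfies
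\[
\supp\big(\ReLU(W^\top Wx+b)\big)=\supp(x)
\]
for all $x\in\{0,1\}^n$ with at most $k$ nonzero entries.
We study
\[
K(d,n):=\max_{W\in\R^{d\times n}}k(W),
\]
and we call $W$ \emph{optimal} if it attains this maximum.
We refer to $r:=n-d$ as the \emph{excess}.

As an illustration, take $d=8$ and $n=12$.
The obvious dictionary consists of four equilateral triangles in mutually orthogonal planes.
It has $k(W)=2$, and it cannot handle three active features because the vertices of a triangle sum to zero.
Now let $A$ be the adjacency matrix of the icosahedron, whose eigenvalues $5,\sqrt5,-1,-\sqrt5$ have multiplicities $1,3,5,3$, and let $J$ be the all-ones matrix.
With $t:=(5-\sqrt5)/12$, the matrix
\[
\sqrt5\,I-A+tJ
\]
is positive semidefinite of rank $8$, so it equals $W^\top W$ for some $W\in\R^{8\times12}$.
Suppose at most three features are active.
Then each inactive coordinate of $W^\top Wx$ is at most $3t$, while each active one is at least $\sqrt5-2+3t$.
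Hence $k(W)\geq3$, and we will see that this is optimal.

\subsection{Equiangular tight frames}

A \emph{$(d,n)$-equiangular tight frame (ETF)} is a real $d\times n$ matrix $W$ with unit columns such that $WW^\top=\frac ndI$ and $|\ip{w_i}{w_j}|$ takes a single value $\mu$ for $i\neq j$.
When $n>d$, this value satisfies $\mu^{-2}=d(n-1)/(n-d)$.
Such an ETF has a \emph{Naimark complement}, which is an $(n-d,n)$-ETF whose row space is $\ker W$.
Gerzon's bound says that $n\leq\binom{d+1}2$ when $d\geq2$, and equality is known to occur for $d\in\{2,3,7,23\}$~\cite{LS}.
Theorem~9 of~\cite{IJKM} states that an ETF with $n>d+1$ has $k(W)=\lfloor\lceil1/\mu\rceil/2\rfloor$, or equivalently,
\begin{equation}\label{eq:etf}
k(W)=\max\{k\in\mathbb{Z}:2k-1<1/\mu\}.
\end{equation}
In particular, $k(W)$ depends only on $d$ and $n$.

We will use two classical families.
For a prime power $q\equiv1\bmod4$, let $\chi$ be the quadratic character of $\F_q$.
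Define a symmetric matrix $C$ indexed by $\{\infty\}\cup\F_q$ by $C_{\infty\infty}=0$, $C_{\infty x}=1$ and $C_{xy}=\chi(x-y)$.
Then $C^2=qI$, and $I+C/\sqrt q$ is the Gram matrix of the \emph{Paley ETF}, which has $n=2d=q+1$.

Next, consider a $2$-$(v,\kappa,1)$ design with $v>\kappa\geq2$.
This is a system of $\kappa$-element blocks on $v$ points in which any two points lie in exactly one block.
Each point lies in $R=(v-1)/(\kappa-1)$ blocks.
Suppose there is a real Hadamard matrix of order $N:=R+1$, normalized to have an all-ones row.
Split $n:=vN$ coordinates into $v$ groups of size $N$, one for each point.
Place the rows of the Hadamard matrix in the group of the point $p$ and extend them by zero.
Denote the all-ones row by $\one_p$, and label the other rows $h_{p\ell}$, where $\ell$ ranges over the blocks containing $p$.
The matrix $\Phi$ whose $\ell$th row is $\sum_{p\in\ell}h_{p\ell}$ is $\sqrt R$ times a $(vR/\kappa,n)$-ETF, called a real \emph{Steiner ETF}~\cite{FMT}.

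\subsection{Outline}

Section~\ref{sec:context} compares our notion of optimality with the usual one and reviews earlier work.
Section~\ref{sec:key} proves the key lemmas and states the two main results.

Theorem~\ref{thm:excess}, proved in Section~\ref{sec:excess}, concerns fixed excess $r$.
It gives $K(d,d+r)$ exactly for $r\leq3$.
For $r\in\{4,8,24\}$, it gives $K(d,d+r)$ exactly along an arithmetic progression and up to $O(1)$ elsewhere.
The resulting slopes are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccccc}
r&2&3&4&8&24\\\hline
\text{orthogonal sums of simplices}&\frac12&\frac13&\frac14&\frac18&\frac1{24}\\
\lim_{d\to\infty}K(d,d+r)/d&\frac12&\frac13&\frac{1+\sqrt5}{12}&\frac5{28}&\frac7{69}
\end{array}
\]

Theorem~\ref{thm:etf}, proved in Section~\ref{sec:etf}, measures how far \eqref{eq:etf} can be improved.
Unless the excess is very small, no dictionary beats an ETF of the same size by more than one active feature.
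Infinitely many ETFs are optimal, and infinitely many are not.
The better dictionaries come from a construction (Proposition~\ref{prop:bend}) that removes one dimension from the ETF at no cost, and then uses that dimension to bend the frame, one group of vectors at a time.

\section{Notions of Optimality}\label{sec:context}

\subsection{The usual approach: Coherence}

Dictionaries with unit columns are usually ranked by their coherence $\max_{i\neq j}|\ip{w_i}{w_j}|$, and ETFs minimize it by the Welch bound.
A finer measure from~\cite{IJKM} is $k'(W)$, the largest $k$ for which all $k\times k$ principal submatrices of $W^\top W$ are strictly diagonally dominant.
ETFs are optimal for this measure too (Remark~\ref{rem:kprime}).
Both measures ignore the signs of the inner products.

\subsection{Our approach: The exact recovery threshold}

The threshold $k(W)$ does depend on signs.
By Lemma~4 of~\cite{IJKM}, for $1\leq k<n$ we have $k\leq k(W)$ if and only if
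\begin{equation}\label{eq:char}
\Sigma^{(k)}(\ip{w_i}{w_j}_+)_{j\neq i}+\Sigma^{(k-1)}(\ip{w_i}{w_j}_-)_{j\neq i}<\|w_i\|^2
\qquad\text{for every }i.
\end{equation}
Here $\Sigma^{(k)}$ is the sum of the $k$ largest entries, and $t_\pm:=\max\{\pm t,0\}$.
This criterion permits unequal norms, a few large inner products in each row, and a different balance of signs in different rows.
An upper bound on $K(d,n)$ has to allow for all of these.
Ours do so by using only $\ker W$, and as a result they remain valid when $W^\top$ is replaced by an arbitrary decoding matrix.

\subsection{Related work}

Garg, Kleinberg and Peng~\cite{GKP} proved that linear and threshold readouts require $d=\Omega(\frac{k^2}{\log k}\log\frac nk)$ when $n$ is large compared with $k$.
The constant is unspecified, so this does not decide whether a given dictionary is optimal.
Borobia, Segu\'i-Mas and Tormo-Carb\'o~\cite{BST} ask when a feature of a given dictionary can be read by some affine rule.
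They use collisions of convex hulls and certify failure through leverage scores.
Our preliminary Lemma~\ref{lem:null} and Proposition~\ref{prop:welch} use the same two ideas.
We are not aware of earlier work that determines $K(d,n)$ or decides whether ETFs attain it.

The closest precedent for Theorem~\ref{thm:excess} is the work of Bukh and Cox~\cite{BC} on the coherence of $d+r$ unit vectors in $\R^d$.
They pass to the kernel, bound the $\ell^1$ norm of a projection, and attain the bound by repeating the vectors of an ETF that meets Gerzon's bound.
We follow that plan, and we use the proof of their inequality given by Der\k{e}gowska and Lewandowska~\cite{DL}.
The constants in Theorem~\ref{thm:excess} also bound the $r$th eigenvalue of a graph, as shown by Tang~\cite{Tang}, Sivashankar~\cite{Siv} and Wakhare~\cite{Wak}.
In that problem, blowups of the hexagon and the icosahedron were used by Leonida and Li~\cite{LL} and Linz~\cite{Linz}, and our examples are modeled on theirs.
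These earlier bounds assume a uniform bound on the entries of a matrix, so they do not apply directly to~\eqref{eq:char}.

Theorem~\ref{thm:etf} builds on two known features of ETFs.
Projecting an ETF along an axis gives a two-distance frame~\cite{BGOY,FJMPW}, and many ETFs contain regular simplices~\cite{FJKM}.
To our knowledge, the bending construction that combines them is new.

\section{Worst-Case Support Model}\label{sec:key}

We start with the source of all our upper bounds.

\begin{lemma}\label{lem:null}
Every nonzero $y\in\ker W$ satisfies $\max\{\|y_+\|_1,\|y_-\|_1\}>k(W)\|y\|_\infty$.
\end{lemma}

\begin{proof}
Put $k:=k(W)$, let $b$ be a corresponding bias, and scale $y$ so that $y_i=\|y\|_\infty=1$ for some $i$.
If the claim fails, then $y_+$ and $y_-$ lie in the polytope $\{x\in[0,1]^n:\sum_jx_j\leq k\}$, whose vertices are binary.
Thus $y_+$ is a convex combination of $k$-sparse binary vectors with $x_i=1$, and $y_-$ is a convex combination of such vectors with $x_i=0$.
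It follows that
\[
(W^\top Wy_++b)_i>0\geq(W^\top Wy_-+b)_i,
\]
which contradicts $Wy_+=Wy_-$.
\end{proof}

Suppose $n\geq d+2$ and put $m:=n-d-1$.
Choose an $m$-dimensional subspace of $\ker W\cap\one^\perp$, and let $P$ be the orthogonal projection onto it.
Vectors in this subspace have $\|y_+\|_1=\|y_-\|_1$.
Applying Lemma~\ref{lem:null} to the rows of $P$ therefore gives
\begin{equation}\label{eq:rows}
\sum_{j=1}^n|P_{ij}|>2k(W)P_{ii}\qquad\text{whenever }P_{ii}>0.
\end{equation}

\begin{prop}\label{prop:welch}
If $r=n-d\geq2$, then
\[
\big(2K(d,n)-1\big)^2<\frac{(d+1)(n-1)}{r-1}=\frac{d(n-1)}{r}+\frac{n(n-1)}{r(r-1)}.
\]
\end{prop}

\begin{proof}
Let $W$ be optimal; we may assume $k(W)\geq1$.
Pick $i$ with $P_{ii}\geq m/n$.
Since $\sum_{j\neq i}P_{ij}^2=P_{ii}-P_{ii}^2$, Cauchy--Schwarz and \eqref{eq:rows} give
\[
(2k(W)-1)^2<(n-1)(1/P_{ii}-1)\leq(n-1)(d+1)/m.\qedhere
\]
\end{proof}

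\begin{rem}\label{rem:kprime}
Suppose $y\in\ker W$ and $y_i=\|y\|_\infty=1$.
Then $\|w_i\|^2\leq\sum_{j\neq i}|\ip{w_i}{w_j}||y_j|$, which forces $\|y\|_1>k'(W)$.
Running the last proof on an $r$-dimensional subspace of $\ker W$ gives $k'(W)\leq\lceil\sqrt{d(n-1)/r}\,\rceil$.
Every ETF attains this bound, so ETFs always maximize $k'$.
\end{rem}

Proposition~\ref{prop:welch} has the form of the Welch bound in dimension $d+1$.
The next two lemmas show how a dictionary in $\R^d$ can make use of the extra dimension.

\begin{lemma}\label{lem:interval}
Let $0\leq\tau\leq1$ and $1\leq k\leq n$.
Suppose $\ip{w_i}{w_j}\in[-1-\tau,1-\tau]$ for all $i\neq j$, and $\|w_i\|^2>2k-1-\tau$ for all $i$.
Then $k(W)\geq k$.
\end{lemma}

\begin{proof}
Let $x$ be binary and $k$-sparse.
An inactive coordinate of $W^\top Wx$ is at most $k(1-\tau)$.
An active one exceeds $2k-1-\tau-(k-1)(1+\tau)=k(1-\tau)$.
Take $b:=-k(1-\tau)\one$.
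\end{proof}

\begin{lemma}\label{lem:project}
Let $u_1,\ldots,u_n\in\R^D$ with $n>D$ and $|\ip{u_i}{u_j}|\leq1$ for $i\neq j$.
Suppose $z\in\R^D$ satisfies $\sigma_i:=\ip z{u_i}\in\{\pm1\}$ for every $i$.
Put $\tau:=\|z\|^{-2}$ and $w_i:=\sigma_iu_i-\tau z$.
Then $\tau\leq1$, each $w_i$ is orthogonal to $z$, and
\[
\ip{w_i}{w_j}=\sigma_i\sigma_j\ip{u_i}{u_j}-\tau\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
The last two claims follow by expanding.
If $\tau>1$, then the $w_i$ have pairwise negative inner products.
The space $z^\perp$ has dimension $D-1$, so it holds at most $D$ such vectors, whereas $n>D$.
\end{proof}

\begin{cor}\label{cor:lift}
Let $n\geq d+2$ and $1\leq k\leq n$.
Let $H$ be an $n\times n$ positive semidefinite matrix of rank at most $d+1$ with $H_{ii}>2k-1$ for all $i$ and $|H_{ij}|\leq1$ for $i\neq j$.
If the column space of $H$ contains a vector $\sigma\in\{\pm1\}^n$, then $K(d,n)\geq k$.
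\end{cor}

\begin{proof}
Write $H=U^\top U$ with $U\in\R^{(d+1)\times n}$.
Then $\sigma=U^\top z$ for some $z$, and Lemmas~\ref{lem:project} and~\ref{lem:interval} apply.
\end{proof}

We can now state the main results.
For $r\geq2$, define
\[
\gamma_r:=\frac{2+(r-2)\sqrt{r+1}}{2r(r-1)}.
\]
Call $r$ \emph{extremal} if there is an $(r-1,\binom r2)$-ETF.
The values $2,3,4,8,24$ are extremal, where for $r=2$ the frame is a single unit vector.

\begin{theorem}\label{thm:excess}
Let $d\geq2$ and $r\geq2$.
\begin{itemize}
\item[(a)] $K(d,d+1)=d$, \ $K(d,d+2)=\lfloor d/2\rfloor$, \ and \ $K(d,d+3)=\lceil d/3\rceil$.
\item[(b)] $K(d,d+r)\leq\lceil\gamma_r(d+r)\rceil-1$. Equality holds if $r$ is extremal and $r(r-1)$ divides $d+r$.
\item[(c)] The limit $c_r:=\lim_{d\to\infty}K(d,d+r)/d$ exists. It equals $\gamma_r$ if and only if $r$ is extremal, and it exceeds $1/r$ if and only if $r\geq4$.
\end{itemize}
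\end{theorem}

\begin{theorem}\label{thm:etf}
Let $W$ be a $(d,n)$-ETF with $d\geq2$ and $n>d+1$.
\begin{itemize}
\item[(a)] If $n\leq2(n-d)^{3/2}$, and in particular if $n\geq2d$, then $K(d,n)\leq k(W)+1$.
\item[(b)] If $W$ is a Naimark complement of a real Steiner ETF, then $K(d,n)=k(W)+1$.
\item[(c)] If $W$ is the Paley ETF over $\F_q$, then $K(d,n)=k(W)$ when $q$ is not a square, and $K(d,n)=k(W)+1$ when $q$ is a square.
\end{itemize}
\end{theorem}

For example, take $\kappa=2$ in (b).
For every Hadamard order $N\geq4$, we get $K\big(\binom{N+1}2,N^2\big)=N/2+1$, while the ETFs of this size have $k(W)=N/2$.

\section{Proof of Theorem~\ref{thm:excess}}\label{sec:excess}

We will use three elementary facts.
First, a regular simplex in $\R^k$ has $k(W)=k$, by Lemma~\ref{lem:interval} with $\tau=1$ and Lemma~\ref{lem:null}.
Second, an orthogonal sum of dictionaries that each recover $k$ features also recovers $k$ features.
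Third, appending a new orthogonal vector shows that $K(d,d+r)$ is nondecreasing in $d$.

\begin{prop}\label{prop:upper}
Fix $r\geq2$.
Every dictionary with $n$ columns and excess $r$ satisfies $k(W)<\gamma_rn$.
If a sequence of such dictionaries has $k(W)/n\to\gamma_r$, then $r$ is extremal.
\end{prop}

\begin{proof}
We combine \eqref{eq:rows} with the argument of~\cite{BC,DL}, keeping the error terms.
Recall that $P$ has rank $m=r-1$.
Write $P_{ij}=\ell_i\ell_jt_{ij}$, where $\ell_i\geq0$ and $t_{ij}=\ip{u_i}{u_j}$ for unit vectors $u_i\in\R^m$ with $\sum_i\ell_i^2u_iu_i^\top=I$.
Put
\[
L:=\sum_i\ell_i\leq\sqrt{nm},\qquad
M:=\binom{m+1}2,\qquad
\varphi:=\frac1{\sqrt{m+2}},\qquad
\beta:=\varphi^2-\frac{(1-\varphi)^2}M.
\]
Then $\beta>0$, since $(\sqrt{m+2}-1)^2<m\leq M$.
Expanding gives $1+\beta m=4\varphi m\gamma_r$.
The function
\[
F(t):=(|t|-\varphi)^2\bigg(1-\frac{(|t|+\varphi)^2}{(1+\varphi)^2}\bigg)
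\]
is nonnegative on $[-1,1]$, vanishes only when $|t|\in\{\varphi,1\}$, and satisfies
\begin{equation}\label{eq:F}
2\varphi|t|=t^2+\varphi^2-\frac{(t^2-\varphi^2)^2}{(1+\varphi)^2}-F(t).
\end{equation}

We need two estimates.
Since $\ell_i\ell_j\leq(\ell_i^2+\ell_j^2)/2$, we have
\[
\sum_{i,j}\ell_i\ell_jt_{ij}^2\leq\sum_i\sum_j\ell_j^2t_{ij}^2=n.
\]
Next, $t_{ij}^2-\varphi^2$ is the trace inner product of $u_iu_i^\top$ with $u_ju_j^\top-\varphi^2I$.
So the symmetric matrix with entries $\sqrt{\ell_i\ell_j}\,(t_{ij}^2-\varphi^2)$ has rank at most $M$ and trace $L(1-\varphi^2)$.
Cauchy--Schwarz on its eigenvalues gives
\[
\sum_{i,j}\ell_i\ell_j(t_{ij}^2-\varphi^2)^2\geq L^2(1-\varphi^2)^2/M.
\]
Sum \eqref{eq:rows} over $i$, and then apply \eqref{eq:F} and these two estimates:
\[
4\varphi m\,k(W)<2\varphi\sum_{i,j}|P_{ij}|\leq n+\beta L^2-\sum_{i,j}\ell_i\ell_jF(t_{ij}).
\]
After dividing by $nm$, this reads
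\begin{equation}\label{eq:defect}
4\varphi\Big(\gamma_r-\frac{k(W)}n\Big)>\beta\Big(1-\frac{L^2}{nm}\Big)+\frac1{nm}\sum_{i,j}\ell_i\ell_jF(t_{ij}).
\end{equation}
Both terms on the right are nonnegative, which proves the first claim.

Now suppose $k(W)/n\to\gamma_r$, so that both terms tend to zero.
Then
\[
\sum_i\Big(\frac{\ell_i}{\sqrt m}-\frac1{\sqrt n}\Big)^2=2-\frac{2L}{\sqrt{nm}}\to0.
\]
Consider the measures $\sum_i\frac{\ell_i^2}m\delta_{u_i}$ and $\sum_i\frac{\ell_i}{\sqrt{nm}}\delta_{u_i}$ on the compact space of lines in $\R^m$.
By Cauchy--Schwarz, their total variation distance tends to zero.
Along a subsequence they have a common weak limit $\nu$, which is a probability measure with
\[
\int uu^\top\,d\nu(u)=\frac1mI,\qquad\iint F(\ip u{u'})\,d\nu(u)\,d\nu(u')=0.
\]
Since $F$ is continuous, distinct lines in the support of $\nu$ have $|\ip u{u'}|=\varphi$.
In particular, the support is finite.
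If one of its lines has mass $\pi$, then the first identity gives $\pi+(1-\pi)\varphi^2=1/m$, that is, $\pi=1/M$.
Thus $\nu$ is uniform on $M$ equiangular lines, and these form an $(m,M)$-ETF.
\end{proof}

The proof also describes the nearly optimal dictionaries.
For $r=4$, the directions $u_i$ obtained from their kernels must equidistribute, up to rotation, on the six diagonals of an icosahedron.

\begin{prop}\label{prop:blowup}
If $r$ is extremal and $r(r-1)$ divides $n=d+r$, then $K(d,n)\geq k$ for every positive integer $k<\gamma_rn$.
\end{prop}

\begin{proof}
Keep $m$, $M$ and $\varphi$ as above, and write $n=2tM$.
Let $\Gamma$ be the Gram matrix of an $(m,M)$-ETF.
Its off-diagonal entries are $\pm\varphi$, so $S:=I+(\Gamma-I)/\varphi$ has entries $\pm1$.
The largest eigenvalue of $S$ is $1+(M/m-1)/\varphi=2\gamma_rM$, with multiplicity $m$.
Therefore
\[
H:=2\gamma_rn\,I-S\otimes J_{2t}
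\]
is positive semidefinite of rank $n-m=d+1$.
Its off-diagonal entries are $\pm1$, and its diagonal entries equal $2\gamma_rn-1>2k-1$.
Vectors in $\ker H$ are constant on each of the $M$ blocks of length $2t$.
A sign vector with $t$ entries of each sign in every block is thus orthogonal to $\ker H$, and Corollary~\ref{cor:lift} applies.
\end{proof}

Three simplices need $3k$ neurons to recover $k$ features.
Two of these neurons can be saved.

\begin{prop}\label{prop:three}
For every $k\geq2$, we have $K(3k-2,3k+1)\geq k$.
\end{prop}

\begin{proof}
Given $\lambda,\rho>0$, define
\[
\zeta:=\frac{\lambda}{\rho(k+1)},\qquad
\xi:=\begin{cases}0&k\text{ odd},\\1-\zeta/2&k\text{ even},\end{cases}\qquad
\lambda':=k+1+\frac{2\rho^2(k+1)(k-1+\xi^2)}\lambda.
\]
At $(\lambda,\rho)=(2k,1)$, we have $|\xi|<1$ and $\lambda'\geq2k+1-1/k>2k$.
Fix $\rho<1$ close to $1$, and then take $\lambda>2k$ close enough to $2k$ that
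\[
|\xi|<1,\qquad\lambda'>2k,\qquad\varepsilon:=\sqrt{(\lambda-2k)\lambda'/(4k)}\leq1-\rho.
\]
Put $f:=(1,\ldots,1,\xi)\in\R^k$.
In $\R^k\oplus\R^k\oplus\R^{k+1}$, consider the mutually orthogonal vectors
\[
g_1:=(\one,-\one,0),\qquad g_2:=(0,0,e_1-e_2),\qquad g_3:=(f,f,0),\qquad g_4:=(0,0,\one).
\]
With $\Lambda:=\operatorname{diag}(\lambda I_{2k},\lambda'I_{k+1})$, set
\[
H:=\Lambda-g_1g_1^\top-g_4g_4^\top+\varepsilon(g_1g_2^\top+g_2g_1^\top)+\rho(g_3g_4^\top+g_4g_3^\top).
\]
The diagonal entries of $H$ are $\lambda-1$ and $\lambda'-1$, and both exceed $2k-1$.
Each off-diagonal entry is either $\pm1$ or at most $\rho+\varepsilon\leq1$ in absolute value.
We have
\begin{align*}
Hg_1&=(\lambda-2k)g_1+2k\varepsilon g_2,&Hg_3&=\lambda g_3+2\rho(k-1+\xi^2)g_4,\\
Hg_2&=2\varepsilon g_1+\lambda'g_2,&Hg_4&=\rho(k+1)g_3+(\lambda'-k-1)g_4.
\end{align*}
By the choice of $\varepsilon$ and $\lambda'$, the restriction of $H$ to each of these two invariant planes has zero determinant and positive trace.
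On the orthogonal complement of the planes, $H$ agrees with $\Lambda$.
So $H$ is positive semidefinite of rank $3k-1$.
Its kernel is spanned by $g_3-\zeta g_4$ and a combination of $g_1$ and $g_2$.

Let $\sigma:=(\alpha,\alpha,\alpha')$, where $\alpha=(1,-1,1,\ldots)\in\R^k$ alternates, and $\alpha'\in\{\pm1\}^{k+1}$ is positive in exactly its first $\lceil(k+1)/2\rceil\geq2$ entries.
Then $\sigma$ is orthogonal to $g_1$ and $g_2$.
The pair $(\ip\sigma{g_3},\ip\sigma{g_4})$ equals $(0,0)$ for odd $k$ and $(\zeta,1)$ for even $k$.
In both cases $\sigma$ is orthogonal to $\ker H$, and Corollary~\ref{cor:lift} applies.
\end{proof}

\begin{lemma}\label{lem:limit}
For each $r\geq1$, the ratio $K(n-r,n)/n$ converges to its supremum as $n\to\infty$.
\end{lemma}

\begin{proof}
Since $K(n-r,n)$ is nondecreasing in $n$, it suffices to show that $K(tn-r,tn)\geq tK(n-r,n)$ for all integers $t\geq1$.
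Let $G$ be the Gram matrix of an optimal dictionary and put $k:=K(n-r,n)$.
We may assume $k\geq1$, and Lemma~\ref{lem:null} gives $k<n$.
Let $\theta_i$ be the $k$th largest of the numbers $(G_{ij})_-$ with $j\neq i$.
The matrix
\[
G\otimes J_t+\operatorname{diag}(G_{ii}+\theta_i)\otimes(tI_t-J_t)
\]
is positive semidefinite, and its kernel contains $(\ker G)\otimes\one$.
A row in its $i$th block has diagonal entry $tG_{ii}+(t-1)\theta_i$.
The other entries of that row are $t$ copies of each $G_{ij}$ with $j\neq i$ and $t-1$ copies of $-\theta_i$.
At sparsity $tk$, each side of \eqref{eq:char} is therefore $t$ times its old value plus $(t-1)\theta_i$, so the inequality still holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:excess}]
Part (b) follows from Propositions~\ref{prop:upper} and~\ref{prop:blowup}.

For (a), Lemma~\ref{lem:null} gives $K(d,d+1)<d+1$, and a simplex attains $d$.
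When $r=2$, choose a nonzero $y\in\ker W\cap\one^\perp$.
By Lemma~\ref{lem:null}, it has more than $k(W)$ entries of each sign, so $2k(W)+2\leq d+2$.
Two simplices attain $\lfloor d/2\rfloor$.
When $r=3$, the upper bound is (b), since $\gamma_3=1/3$.
The lower bound follows from Proposition~\ref{prop:three} and monotonicity if $d\geq4$.
If $d\in\{2,3\}$, then any distinct unit vectors have $k(W)\geq1$ by~\eqref{eq:char}.

For (c), the limit exists by Lemma~\ref{lem:limit}.
Propositions~\ref{prop:upper} and~\ref{prop:blowup} show that it equals $\gamma_r$ exactly when $r$ is extremal.
In particular, $c_2=1/2$ and $c_3=1/3$.
For $r\geq4$, take a dictionary of excess $4$ that recovers $k$ features in dimension $k/\gamma_4+O(1)$, and form its orthogonal sum with $r-4$ simplices of dimension $k$.
Since $1/\gamma_4=3(\sqrt5-1)<4$, this gives $c_r\geq1/(r-4+1/\gamma_4)>1/r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:etf}}\label{sec:etf}

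We first limit the possible improvement.

\begin{prop}\label{prop:withinone}
If $W$ is a $(d,n)$-ETF with $r=n-d\geq2$ and $n\leq2r^{3/2}$, then $K(d,n)\leq k(W)+1$.
\end{prop}

\begin{proof}
Put $a:=1/\mu\geq1$, so that $a^2=d(n-1)/r$.
If $K(d,n)\geq k(W)+2$, then $2K(d,n)-1\geq a+2$ by \eqref{eq:etf}.
Proposition~\ref{prop:welch} then gives
\begin{equation}\label{eq:gap}
4a+4<\frac{n(n-1)}{r(r-1)}.
\end{equation}
If $n\leq2r$, the right side is at most $6$, a contradiction.
If $n>2r$, then Gerzon's bound for the Naimark complement gives $r\geq4$.
Also $d>n/2$, so $16a^2>8n(n-1)/r$.
Together with \eqref{eq:gap}, this yields $n(n-1)>8r(r-1)^2\geq4r^3$, again a contradiction.
\end{proof}

Now suppose that $1/\mu=2k-1$ is an odd integer.
Then $k(W)=k-1$, and the ETF just fails at sparsity $k$.
The matrix $H:=W^\top W/\mu$ has diagonal entries $2k-1$ and off-diagonal entries $\pm1$.
We need to lengthen every vector without widening the range of the inner products.

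\begin{definition}
A \emph{clique vector} of $W$ is a nonzero $s\in\{0,\pm1\}^n$ in the row space of $W$ such that $H_{ij}=s(i)s(j)$ for all distinct $i,j\in\supp(s)$.
\end{definition}

The frame vectors in $\supp(s)$ share, up to sign, a component along a direction that is orthogonal to all the other frame vectors.
Given a spare dimension, we can spread these shared components along a short arc.
This weakens their inner products and makes room to lengthen them.
Lemma~\ref{lem:project} supplies one spare dimension, and we will reuse it for every clique.

\begin{prop}\label{prop:bend}
Let $W$ be a $(d,n)$-ETF with $d\geq2$, $n>d+1$ and $1/\mu=2k-1$ for an integer $k$.
Suppose the supports of its clique vectors cover $\{1,\ldots,n\}$, and its row space contains a vector $\sigma\in\{\pm1\}^n$.
Let $E$ be the union of the supports of the clique vectors that are orthogonal to $\sigma$.
If the row space contains a vector $y$ with $\supp(y)\subseteq E$ and $\ip y\sigma\neq0$, then $K(d,n)\geq k$.
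\end{prop}

\begin{proof}
\textbf{Step I: Free a dimension.}
Put $U:=W/\sqrt\mu$, so that $U^\top U=H$ and $UU^\top=\frac n{d\mu}I$.
Write $\sigma=U^\top z$ and $e:=z/\|z\|$.
Lemma~\ref{lem:project} gives vectors $v_1,\ldots,v_n\in\R^d$, all orthogonal to $e$, with
\[
\ip{v_i}{v_j}=\sigma_i\sigma_jH_{ij}-\tau.
\]
Since $n=\|\sigma\|^2=\frac n{d\mu}\|z\|^2$, we have $\tau=1/(d\mu)$.
Thus $\tau^2=\frac{n-1}{d(n-d)}<1$, because $(d-1)(n-d-1)>0$.
In particular, the open interval $\mathcal J:=(-1-\tau,1-\tau)$ contains $0$.

\medskip\noindent
\textbf{Step II: Order the cliques.}
List the clique vectors as $s_1,s_2,\ldots$, with those orthogonal to $\sigma$ first.
Let $I_t$ consist of the indices in $\supp(s_t)$ that lie in no earlier support.
These sets partition $\{1,\ldots,n\}$, and we skip the empty ones.
The vector
\[
y_t:=s_t-\frac{\ip{s_t}\sigma}{\ip y\sigma}\,y
\]
lies in the row space and is orthogonal to $\sigma$.
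It agrees with $s_t$ on $I_t\cup I_{t+1}\cup\cdots$.
Indeed, either $y_t=s_t$, or else $E\subseteq I_1\cup\cdots\cup I_{t-1}$.

Choose a unit vector $f_t$ and $\alpha_t>0$ with $U^\top f_t=\alpha_ty_t$.
Since $UU^\top$ is a multiple of $I$ and $y_t\perp\sigma$, we have $f_t\perp e$.
Consequently,
\begin{equation}\label{eq:private}
\ip{f_t}{v_i}=\begin{cases}\alpha_t\sigma_is_t(i)&\text{if }i\in I_t,\\0&\text{if }i\in I_{t+1}\cup I_{t+2}\cup\cdots.\end{cases}
\end{equation}

\medskip\noindent
\textbf{Step III: Bend.}
At stage $t$, we move only the vectors indexed by $I_t$.
We maintain the following property: every vector moved so far has squared norm greater than $2k-1-\tau$, and its inner product with each of the other vectors lies in $\mathcal J$.

Fix $t$, abbreviate $f:=f_t$ and $\alpha:=\alpha_t$, and relabel so that $I_t=\{1,\ldots,|I_t|\}$.
For $i\in I_t$ and small $\varepsilon>0$, put $\eta_i:=\sigma_is_t(i)$ and
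\[
v_i':=(v_i-\alpha\eta_if)+\frac{\alpha\eta_i}{\sqrt{\cos\varepsilon}}\big(\cos(i\varepsilon)f+\sin(i\varepsilon)e\big).
\]
The first summand is orthogonal to $f$ and $e$.
Hence, for $i,j\in I_t$,
\[
\ip{v_i'}{v_j'}=\ip{v_i}{v_j}-\eta_i\eta_j\delta_{ij},
\qquad\text{where}\qquad
\delta_{ij}:=\alpha^2\Big(1-\frac{\cos((i-j)\varepsilon)}{\cos\varepsilon}\Big).
\]
When $\varepsilon$ is small enough, the following statements hold.
\begin{itemize}
\item We have $\delta_{ii}<0$, so $\|v_i'\|^2>\|v_i\|^2=2k-1-\tau$.
\item For distinct $i,j\in I_t$, we have $0\leq\delta_{ij}\leq1$. Since $s_t$ is a clique vector, $\ip{v_i'}{v_j'}=\eta_i\eta_j(1-\delta_{ij})-\tau$, which lies in the closure of $\mathcal J$.
\item Inner products with the vectors of later stages are unchanged, because those vectors are orthogonal to $e$ and, by \eqref{eq:private}, to $f$. They lie in the closure of $\mathcal J$.
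\item Inner products with the vectors of earlier stages stay in $\mathcal J$, because $\mathcal J$ is open and $v_i'\to v_i$ as $\varepsilon\to0$.
\end{itemize}
Finally, multiply the vectors $v_i'$ with $i\in I_t$ by a common factor slightly smaller than $1$.
Their squared norms still exceed $2k-1-\tau$.
Since $0\in\mathcal J$, their inner products with each other and with the remaining vectors now lie in $\mathcal J$.
This completes stage $t$.

After the last stage, we have $n$ vectors in $\R^d$ that satisfy the hypotheses of Lemma~\ref{lem:interval}.
\end{proof}

It remains to find $\sigma$ and $y$ for our two families.

\begin{prop}\label{prop:steiner}
If the $(d,n)$-ETF $W$ is a Naimark complement of a real Steiner ETF, then $K(d,n)=k(W)+1$.
\end{prop}

\begin{proof}
Fisher's inequality gives $R\geq\kappa\geq2$.
So the Hadamard order $N=R+1$ is a multiple of $4$, and $R\geq3$.
We have $\Phi\Phi^\top=\kappa NI$, and
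\[
H=\kappa NI-\Phi^\top\Phi.
\]
Thus $1/\mu=\kappa N-R=(\kappa-1)N+1$ is odd, and the row space of $W$ is $\ker\Phi$.
Each $\one_p$ lies in $\ker\Phi$, and the off-diagonal entries of $H$ within the group of $p$ equal $1$.
So the $\one_p$ are clique vectors, and their supports cover all indices.

Take distinct points $p,p'$ of a block $\ell$, and put
\[
y:=h_{p\ell}-h_{p'\ell},\qquad\sigma:=y+\sum_{p''\notin\{p,p'\}}\one_{p''}.
\]
Both vectors lie in $\ker\Phi$, and $\sigma\in\{\pm1\}^n$.
The clique vectors $\one_p$ and $\one_{p'}$ are orthogonal to $\sigma$, and their supports cover $\supp(y)$.
Since $\ip y\sigma=2N$, Proposition~\ref{prop:bend} gives $K(d,n)\geq k(W)+1$.

For the reverse inequality, note that $r=vR/\kappa\geq v>\kappa(\kappa-1)\geq\kappa^2/2$.
Hence $n=vN\leq\frac43\kappa r<2r^{3/2}$, and Proposition~\ref{prop:withinone} applies.
\end{proof}

\begin{prop}\label{prop:paley}
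If $W$ is the Paley ETF over $\F_q$ and $q$ is a square, then $K(d,n)\geq k(W)+1$.
\end{prop}

\begin{proof}
Write $q=a^2$, so that $1/\mu=a$ is odd.

\medskip\noindent
\textbf{Case I:} $a\geq5$.
Here $H=aI+C$, and the row space of $W$ is the eigenspace of $C$ for its largest eigenvalue $a$.
Suppose $s\in\{0,\pm1\}^n$ has $a+1$ nonzero entries and $C_{xx'}=s(x)s(x')$ for distinct $x,x'\in\supp(s)$.
Then $s^\top Cs=a\|s\|^2$, so $s$ lies in this eigenspace and is a clique vector.

Choose $\omega\in\F_q\setminus\F_a$ with $\omega^2\in\F_a$, and put $L_c:=c\omega+\F_a$ for $c\in\F_a$.
Every element of $\F_a$ is a square in $\F_q$.
So the indicator vector $s_c$ of $\{\infty\}\cup L_c$ is a clique vector, and these supports cover all indices.

We obtain another clique vector by inversion (cf.~\cite{GKSV}).
Let $O:=\{0\}\cup\{1/x:x\in L_1\}$.
Define $s(0):=1$ and $s(1/x):=\chi(x)$ for $x\in L_1$, and let $s$ vanish off $O$.
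For distinct $x,x'\in L_1$, we have $\chi(1/x-1/x')=\chi(x)\chi(x')$ and $\chi(1/x-0)=\chi(x)$.
So $s$ is a clique vector.
Since
\[
\frac1{t+\omega}=\frac{t-\omega}{t^2-\omega^2}\qquad(t\in\F_a),
\]
the set $O$ meets two of the lines $L_c$ once, meets $(a-1)/2$ of them twice, and misses the rest.

Put $m_c:=\ip s{s_c}$.
Two points of $O$ on the same line $L_c$ have $C_{xx'}=1$, so they carry the same sign.
Therefore $|m_c|=|O\cap L_c|$.
Moreover,
\[
\sum_cm_c=(Cs)(\infty)=a\,s(\infty)=0.
\]
So the positive $m_c$ sum to $(a+1)/2\geq3$, and the negative ones sum to $-(a+1)/2$.
Only two of the $m_c$ have absolute value $1$, so there are $c_1,c_2$ with $m_{c_1}=2$ and $m_{c_2}=-2$.
Let $T$ be the set of the other $(a-1)/2$ values of $c$ with $m_c\neq0$, and put
\[
\sigma:=\sum_{c\in T}s_c-\sum_{c\notin T}s_c.
\]
This vector equals $-1$ at $\infty$ and $\pm1$ elsewhere, and $\ip\sigma s=\sum_cm_c-2(m_{c_1}+m_{c_2})=0$.

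Translation by an element of $\F_a$ preserves both $C$ and $\sigma$.
So each such translate of $s$ is a clique vector orthogonal to $\sigma$, and $E$ contains every line $L_c$ with $m_c\neq0$.
For any $c\in T$, the vector $y:=s_c-s_{c_1}$ is supported on $L_c\cup L_{c_1}\subseteq E$ and has $\ip y\sigma=2a$.
Proposition~\ref{prop:bend} now applies.

\medskip\noindent
\textbf{Case II:} $a=3$.
We must show that $K(5,10)\geq2$.
Let $C_5$ be the matrix $C$ for the field $\F_5$, and put
\[
S:=C_5\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
Then $S$ is symmetric with zero diagonal, and $S^2=10I$.
So $\sqrt{10}\,I+S$ is the Gram matrix of twelve vectors in $\R^6$ of squared norm $\sqrt{10}>3$.
The first vector has inner product $\pm1$ with each of the last ten.
Hence Corollary~\ref{cor:lift} applies to the Gram matrix of those ten, with $k=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:etf}]
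Parts (a) and (b) are Propositions~\ref{prop:withinone} and~\ref{prop:steiner}.
For square $q$, part (c) follows from (a) and Proposition~\ref{prop:paley}.

Suppose $q$ is not a square, and put $K:=K(d,n)$.
If $q=5$, then $K=1=k(W)$ by Theorem~\ref{thm:excess}(a).
If $q>5$, then Proposition~\ref{prop:welch} gives
\[
(2K-1)^2<q+\frac{4q}{q-1}<q+5.
\]
Since $(2K-1)^2\equiv q\bmod4$ and $q$ is not a square, either $(2K-1)^2<q$ or $(2K-1)^2=q+4$.
The latter would write the prime power $q$ as the product of the coprime integers $2K-3$ and $2K+1$, which forces $q=5$.
Hence $2K-1<\sqrt q=1/\mu$, and $K=k(W)$ by~\eqref{eq:etf}.
\end{proof}

\begin{rem}
The dictionaries from Proposition~\ref{prop:bend} separate active from inactive features by a very small margin.
This suffices in the noiseless model of~\cite{IJKM}, but we make no claim of robustness.
Two questions are left open.
For ETFs with $n>2d$, we do not know which of the two values allowed by Theorem~\ref{thm:etf}(a) is correct.
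For values of $r$ that are not extremal, the first being $r=5$, Theorem~\ref{thm:excess} shows that $1/r<c_r<\gamma_r$ but does not determine $c_r$.
\end{rem}

\begin{thebibliography}{99}
\small

\bibitem{BGOY} A.~Barg, A.~Glazyrin, K.~A.~Okoudjou and W.-H.~Yu, Finite two-distance tight frames, \emph{Linear Algebra Appl.} 475 (2015).

\bibitem{BST} H.~Borobia, E.~Segu\'i-Mas and G.~Tormo-Carb\'o, Near-floor geometry is generic: Leverage dispersion in trained overcomplete codes, arXiv:2605.01192.

\bibitem{BC} B.~Bukh and C.~Cox, Nearly orthogonal vectors and small antipodal spherical codes, \emph{Israel J. Math.} 238 (2020).

\bibitem{DL} B.~Der\k{e}gowska and B.~Lewandowska, A simple proof of the Gr\"unbaum conjecture, \emph{J. Funct. Anal.} 285 (2023), 109950.

\bibitem{Elhage} N.~Elhage et al., Toy models of superposition, \emph{Transformer Circuits Thread} (2022).

\bibitem{FJKM} M.~Fickus, J.~Jasper, E.~J.~King and D.~G.~Mixon, Equiangular tight frames that contain regular simplices, \emph{Linear Algebra Appl.} 555 (2018).

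\bibitem{FJMPW} M.~Fickus, J.~Jasper, D.~G.~Mixon, J.~D.~Peterson and C.~E.~Watson, Equiangular tight frames with centroidal symmetry, \emph{Appl. Comput. Harmon. Anal.} 44 (2018).

\bibitem{FMT} M.~Fickus, D.~G.~Mixon and J.~C.~Tremain, Steiner equiangular tight frames, \emph{Linear Algebra Appl.} 436 (2012).

\bibitem{GKP} N.~Garg, J.~Kleinberg and K.~Peng, How many features can a language model store under the linear representation hypothesis?, arXiv:2602.11246.

\bibitem{GKSV} S.~Goryainov, V.~V.~Kabanov, L.~Shalaginov and A.~Valyuzhenich, On eigenfunctions and maximal cliques of Paley graphs of square order, \emph{Finite Fields Appl.} 52 (2018).

\bibitem{IJKM} M.~I.~Ivanitskiy, J.~Jasper, E.~J.~King and D.~G.~Mixon, Towards a mathematical theory of superposition, arXiv:2608.27540.

\bibitem{LS} P.~W.~H.~Lemmens and J.~J.~Seidel, Equiangular lines, \emph{J. Algebra} 24 (1973).

\bibitem{LL} G.~Leonida and S.~Li, On graphs with large third eigenvalue, arXiv:2501.02563.

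\bibitem{Linz} W.~Linz, Improved lower bounds on the extrema of eigenvalues of graphs, \emph{Graphs Combin.} 39 (2023), 82.

\bibitem{Siv} V.~Sivashankar, Upper bound on the $k$-th eigenvalue of a graph, arXiv:2603.28738.

\bibitem{Tang} Q.~Tang, A sharp upper bound on the third adjacency eigenvalue of a graph, arXiv:2603.21181.

\bibitem{Wak} T.~Wakhare, Graph eigenvalues and projection constants, arXiv:2603.29280.

\end{thebibliography}

\end{document}
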